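# The Regression Complexity of Conditional-Moment Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional bilevel optimization with conditional moments, the main cost is fitting regressions. With a learner of accuracy $\rho$, the adjoint method fits one regression per step and guarantees stationarity of order $\rho$. Orthogonal hypergradients reach order $\rho^2$, but fit one regression per outer parameter at every step. We show that this trade-off can be removed. For every $\varepsilon\gtrsim\rho^2\sqrt{\log(1/\rho)}$, our algorithm finds an $\varepsilon$-stationary point with $O(\varepsilon^{-3/2}+\rho^2\varepsilon^{-3})$ scalar regressions, in any dimension and with a black-box learner. This is at most a constant number per gradient step on average, although a single hypergradient of the same accuracy can require order $\rho^2/\varepsilon^2$ regressions. We also prove that $\Omega(\rho^2\varepsilon^{-3})$ regressions are necessary, even for randomized algorithms with arbitrarily many observations. The regression complexity is therefore $\Theta(\rho^2\varepsilon^{-3})$ for $\rho^2\sqrt{\log(1/\rho)}\lesssim\varepsilon\le\rho^{4/3}$.

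## 1 Introduction

Functional bilevel optimization chooses an outer parameter $\omega\in\mathbb R^d$ by a criterion that depends on a learned function (Petrulionyte et al., 2024). In instrumental-variable regression and fitted Bellman regression, that function is a conditional expectation. It changes with $\omega$, so it must be relearned as the optimization proceeds. These repeated fits dominate the cost (El Khoury et al., 2026b).

Two kinds of hypergradient are available. The *adjoint* hypergradient needs one scalar regression per step, whatever the dimension, which makes it usable when $\omega$ holds the weights of a network. Its bias is linear in the regression error $\rho$. The *orthogonal* hypergradient OBiGrad of El Khoury et al. (2026a) has bias of order $\rho^2$, and so permits parametric rates with nonparametric learners. However, it also needs the Jacobian of the conditional expectation, which costs $d$ more scalar regressions per step.

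We ask how many regressions second-order accuracy really requires. For one hypergradient the cost is substantial: accuracy near $\rho^2$ can require order $\rho^{-2}$ regressions. Along an optimization path, this cost can be spread over the steps so that it exceeds the cost of the adjoint method by at most a constant factor.

**Regression-complexity guarantees.** The table gives the number of scalar regressions used to reach expected population stationarity $\varepsilon$, up to constants.

| Method | Range of $\varepsilon$ | Regressions |
|---|---|---|
| Adjoint (El Khoury et al., 2026b) | $\varepsilon\gtrsim\rho$ | $\varepsilon^{-2}$ |
| OBiGrad (El Khoury et al., 2026a) | $\varepsilon\gtrsim\rho^2$ | $d\,\varepsilon^{-2}$ |
| **Upper bound (Theorem 3.1)** | $\varepsilon\gtrsim\rho^2\sqrt{\log(1/\rho)}$ | $\varepsilon^{-3/2}+\rho^2\varepsilon^{-3}$ |
| **Lower bound (Theorem 4.1)** | $\rho^2\le\varepsilon$ and $\varepsilon\log(1/\varepsilon)\le\rho$ | $\rho^2\varepsilon^{-3}$ |

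The upper bound is always $O(\varepsilon^{-2})$. It is $o(\varepsilon^{-2})$ when $\varepsilon\gg\rho^2$, so it also improves on the adjoint method where that method applies. No number of regressions gives stationarity $o(\rho^2)$.

Most work on black-box nuisances studies the accuracy that they allow. This includes orthogonal learning (Chernozhukov et al., 2018; Foster and Syrgkanis, 2023), stochastic gradients with nuisances (Yu et al., 2025), and structure-agnostic limits (Balakrishnan et al., 2023; Gu et al., 2026). Smith and Ruszczyński (2026) track the conditional expectation in a parametric model that represents it exactly. To our knowledge, the number of nuisance fits has not been characterized before.

The algorithm borrows several tools: normalized variance-reduced steps (Fang et al., 2018), their organization in a binary tree (Asi et al., 2021; Arora et al., 2023), and sketch-and-project updates of a Jacobian (Gower et al., 2021). Reusing queries to a slowly changing matrix is the idea behind dynamic trace estimation (Dharangutte and Musco, 2021; Woodruff et al., 2022) and lazy Hessians (Doikov et al., 2023). The lower bound hides directions in the objective, as do Carmon et al. (2020) and Arjevani et al. (2023). Their arguments do not apply directly, because here the model is known everywhere and only the data distribution can hide anything.

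**Contributions.** First, we determine the cost of one debiased hypergradient. Second, we give an optimization algorithm whose regression count and evaluation-sample size do not depend on $d$. Third, we prove that its regression count is optimal up to constants for $\varepsilon\le\rho^{4/3}$.

**Organization of the paper.** Section 2 sets up the problem and treats a single hypergradient. Section 3 gives the algorithm, and Section 4 the lower bounds. Their proofs are in Appendices A and B. Appendix C verifies the assumption on the learner.

## 2 Conditional Moments with a Regression Oracle

### 2.1 Problem statement

Let $(X,Y,Z)\sim P$, and let $g_\omega$ be a known real-valued model indexed by a compact convex set $\Omega\subset\mathbb R^d$. Write

$$R_\omega=g_\omega(Z)-Y,\qquad V_\omega=\nabla_\omega g_\omega(Z),\qquad r_\omega=\mathbb E[R_\omega\mid X],\qquad j_\omega=\mathbb E[V_\omega\mid X].$$

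The inner problem regresses $g_\omega(Z)$ on $X$, and the outer problem compares the result with $Y$ in squared loss. Up to an additive constant, the outer objective is

$$\mathcal F(\omega)=\tfrac12\mathbb E[r_\omega(X)^2],\qquad\text{with}\qquad\nabla\mathcal F(\omega)=\mathbb E[j_\omega(X)\,r_\omega(X)].$$

Vector-valued outputs reduce to this case by appending a uniformly random output coordinate to both $X$ and $Z$.

**Assumption 1 (Smoothness and boundedness).** Almost surely, for all $\omega,\omega'\in\Omega$,
$$|R_\omega|\le1,\qquad\|V_\omega\|\le1,\qquad\|V_\omega-V_{\omega'}\|\le\|\omega-\omega'\|.$$

After rescaling, this follows from Assumption 1 of El Khoury et al. (2026a). It implies that $0\le\mathcal F\le1/2$ and that $\nabla\mathcal F$ is $2$-Lipschitz. We measure stationarity by the gradient mapping
$$G(\omega)=2\bigl(\omega-\mathrm{Proj}_\Omega(\omega-\tfrac12\nabla\mathcal F(\omega))\bigr).$$

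For an $\mathbb R^d$-valued function $f$ of one observation, set
$$\|f\|_2=(\mathbb E_P\|f\|^2)^{1/2},\qquad\|f\|_{\mathrm{op}}=\sup_{\|u\|=1}\|\langle u,f\rangle\|_2\le\|f\|_2 .$$
We write $[f]_M$ for the pointwise projection of $f$ onto the ball of radius $M$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are universal.

### 2.2 Black-box nuisance learning

A *call* specifies $\omega\in\Omega$, $a\in\mathbb R$ and $u\in\mathbb R^d$, and hence a scalar target
$$T=aR_\omega+\langle u,V_\omega\rangle.$$
The learner returns a function $\mathrm{Reg}(T)$ of $x$, intended to approximate $\mathbb E[T\mid X]$. A regression with $d$ outputs counts as $d$ calls. The learner is either a fixed map, such as a procedure with a fixed training sample, or uses independent randomness at each call. Algorithms also receive i.i.d. *evaluation observations* from $P$, independent of the learner.

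A *probe* of a $k$-dimensional subspace is a uniformly random vector of length $\sqrt k$ in it. Its second-moment matrix is the projector onto that subspace.

**Assumption 2 (Accuracy $\rho$).** For a known $\rho\in(0,1]$, every $\omega\in\Omega$, and a probe $u$ of any subspace,
$$\mathbb E\|\mathrm{Reg}(R_\omega)-r_\omega\|_2^2\le\rho^2,\qquad\mathbb E\|\mathrm{Reg}(\langle u,V_\omega\rangle)-\langle u,j_\omega\rangle\|_2^2\le\rho^2 .$$
The expectations are over $u$ and the learner's randomness.

Only the nuisances already used by OBiGrad appear here. The next result relates $\rho$ to the errors in its analysis.

**Proposition 2.1 (Learners).** Suppose Assumption 1 holds.

(i) Let $\mathrm{Reg}$ be a fixed linear map, and let $\hat r_\omega,\hat j_\omega$ be its fits of $R_\omega$ and of the coordinates of $V_\omega$. Assumption 2 holds for any $\rho\ge\sup_\omega\max\{\|\hat r_\omega-r_\omega\|_2,\|\hat j_\omega-j_\omega\|_2\}$.

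(ii) Let $n_0\ge2$ and $\delta\ge n_0^{-1/2}$. Suppose two finite classes are bounded by $K$, have log-cardinality at most $Kn_0\delta^2$, and approximate every $r_\omega$ and every $j_\omega$, respectively, within $K\delta$ in $\|\cdot\|_2$. Then clipped least squares on $n_0$ new observations per call satisfies Assumption 2 with $\rho^2\le C_K\delta^2\log n_0$. If one training sample is reused, the assumption holds with probability at least $1-1/n_0$, with
$$\rho^2\le C_K\Bigl(\delta^2+\frac{d\log(n_0d(2+\operatorname{diam}\Omega))}{n_0}\Bigr)\log n_0 .$$

El Khoury et al. (2026a) assume bounded classes with approximation error $O(t^\nu)$ and sup-norm entropy $O(t^{-\gamma}\delta^{-p})$ at radius $\delta$. Put $b=\nu(2+p)+\gamma$ and $t=n_0^{-1/b}$. Covers of these classes at radius $\delta=n_0^{-\nu/b}$ satisfy (ii), taking differences of covers for $r_\omega$. Thus $\rho^2$ matches their second-order term $n_0^{-2\nu/b}$, up to logarithms and, under reuse, a term $d/n_0$.

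### 2.3 The cost of one orthogonal hypergradient

For candidates $\hat r$ and $\hat j$, the OBiGrad score is
$$\varphi_\omega(\hat r,\hat j)=V_\omega\,\hat r(X)+\hat j(X)\,\bigl(R_\omega-\hat r(X)\bigr).$$
Conditioning on $X$ gives the mixed-bias identity of El Khoury et al. (2026a),
$$\mathbb E_P\varphi_\omega(\hat r,\hat j)-\nabla\mathcal F(\omega)=\mathbb E_P[(\hat j-j_\omega)(r_\omega-\hat r)].$$
Testing it against a unit vector yields
$$\|\mathbb E_P\varphi_\omega(\hat r,\hat j)-\nabla\mathcal F(\omega)\|\le\|\hat j-j_\omega\|_{\mathrm{op}}\,\|\hat r-r_\omega\|_2.\tag{1}$$

So the Jacobian is needed only in operator norm. Since $\mathbb E[V_\omega V_\omega^\top]$ has trace at most one, it has at most $k$ eigenvalues above $1/k$. The corresponding directions can be found from observations without any regression.

For a projector $\Pi$ of rank $k\ge1$, let $u_1,\dots,u_k$ be a uniformly random orthogonal basis of its range, with $\|u_i\|=\sqrt k$. Define
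$$\mathrm{Sketch}(\omega,\Pi)=\frac1k\sum_{i=1}^ku_i\,\mathrm{Reg}(\langle u_i,V_\omega\rangle).$$
This estimates $\Pi j_\omega$ with $k$ calls.

In the lower bounds, the algorithm knows $\Omega$, $g$, $\rho$ and the sample space. It may be adaptive and randomized, has unlimited computation, and sees each returned function everywhere. The hard learners are deterministic, linear, and satisfy
$$\|\mathrm{Reg}(T)-\mathbb E[T\mid X]\|_2\le\rho\,\|T\|_2\quad\text{for every target }T.\tag{2}$$
Under Assumption 1, this is stronger than Assumption 2.

**Proposition 2.2 (One hypergradient).**

(i) Under Assumptions 1 and 2, for $1\le k\le d$, one can estimate $\nabla\mathcal F(\omega)$ with $k+1$ calls and $n+(k+1)^2$ observations, with expected error
$$O\bigl(n^{-1/2}+\rho^2+\rho/\sqrt k\bigr).$$

(ii) For all $m,n$ there is a model satisfying Assumption 1, of dimension $d=2m+O(\log(2/\rho))$, with the following property. For every algorithm using $m$ calls and $n$ observations, there are a law and a learner satisfying (2) for which its estimate of $\nabla\mathcal F(0)$ has error at least $c\rho/\sqrt d$ with probability at least $1/2$.

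The proofs are in Appendices A.1 and B.4. Applying (i) at each of $\varepsilon^{-2}$ steps would cost order $\rho^2\varepsilon^{-4}$ calls. The next section saves a factor $1/\varepsilon$.

## 3 Amortized Debiasing

### 3.1 Lazy OBiGrad

Fix $\varepsilon=2^{-H}$ for an integer $H\ge1$, and set
$$M=1/\varepsilon,\qquad\sigma=\min\{\varepsilon^{1/4},\ \varepsilon/\rho\}.$$
The algorithm keeps the Jacobian accurate to order $\sigma$ in operator norm, and the residual accurate to order $\varepsilon/\sigma$.

Times are arranged in trees. A multiple $t$ of $M$ is a *root* and has *scale* $s_t=1$. For any other $t$, let $2^i$ be the largest power of two dividing $t$. Its scale is $s_t=2^i/M$ and its *parent* is $t^-=t-2^i$. For a root, every quantity indexed by $t^-$ is zero.

Start from any $\omega_0\in\Omega$, and abbreviate $V_t=V_{\omega_t}$, and similarly $R_t,r_t,j_t$. For $t=0,\dots,M^2-1$, perform four steps.

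1. **Jacobian.** Let $k_t=\min\{d,\lfloor s_t^{3/2}/\sigma^2\rfloor\}$. If $k_t=0$, set $\Pi_t=0$ and $J_t=J_{t^-}$. Otherwise, form the empirical second-moment matrix of $V_t-V_{t^-}$ on $(k_t+1)^2$ new observations. Let $\Pi_t$ project onto its top $k_t$ eigenvectors, and set
$$J_t=(I-\Pi_t)J_{t^-}+\mathrm{Sketch}(\omega_t,\Pi_t).$$
In both cases put $\hat j_t=[J_t]_3$.

2. **Residual.** If $s_t\ge\sqrt\varepsilon$, set $\hat r_t=[\mathrm{Reg}(R_t)]_1$. Otherwise, set
$$\hat r_t=\bigl[\hat r_{t^-}+\langle\hat j_{t^-},\omega_t-\omega_{t^-}\rangle\bigr]_1 .$$

3. **Hypergradient.** Let $\varphi_t=\varphi_{\omega_t}(\hat r_t,\hat j_t)$. Obtain $\widehat\nabla_t$ by adding to $\widehat\nabla_{t^-}$ the average of $\varphi_t-\varphi_{t^-}$ over $\lceil s_t^{5/4}/\varepsilon^2\rceil$ new observations.

4. **Update.** With $\Gamma_t=2(\omega_t-\mathrm{Proj}_\Omega(\omega_t-\widehat\nabla_t/2))$, set
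$$\omega_{t+1}=\omega_t-\tfrac12[\Gamma_t]_\varepsilon .$$

The output $\hat\omega$ is a uniformly random iterate among $\omega_0,\dots,\omega_{M^2-1}$.

Step 1 relearns the Jacobian only in the directions where the observable vector $V_\omega$ has changed most. The estimated Jacobian is then used twice. It predicts the residual between refits, and it cancels the first-order effect of the prediction error.

### 3.2 Dimension-free guarantee

**Theorem 3.1 (Upper bound).** Suppose Assumptions 1 and 2 hold, and $\rho^2\sqrt{\log_2(2/\varepsilon)}\le\varepsilon$. Then Lazy OBiGrad satisfies
$$\mathbb E\|G(\hat\omega)\|\le C\varepsilon .$$
It takes $\varepsilon^{-2}$ steps, uses at most $C\varepsilon^{-3}$ evaluation observations, and makes at most
$$\boxed{\,C\bigl(\varepsilon^{-3/2}+\rho^2\varepsilon^{-3}\bigr)\,}$$
calls. The constant $C$ is universal.

The proof is in Appendix A.2. The count $\varepsilon^{-3}$ of evaluation observations is the optimal order for stochastic first-order methods on single-level problems with mean-square smooth gradients (Fang et al., 2018; Arjevani et al., 2023). These observations are fresh. OBiGrad instead reuses $O(\varepsilon^{-2})$ observations, with a constant depending on $d$, and so needs fewer of them in fixed dimension.

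## 4 Lower Bounds

**Theorem 4.1 (Lower bound).** There are universal $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $\varepsilon\log(1/\varepsilon)\le\rho\le\sqrt\varepsilon$, and let $n$ be any integer. There is a model satisfying Assumption 1, of dimension $O(\rho^2\varepsilon^{-3})$, such that for every algorithm using $n$ observations and at most $c\rho^2\varepsilon^{-3}$ calls, some law and some learner satisfying (2) give
$$\mathbb P\bigl(\|G(\hat\omega)\|\ge\varepsilon\bigr)\ge\tfrac12 .$$

The proof, in Appendix B, hides order $1/\varepsilon$ independent vectors, each of dimension $k\asymp\rho^2/\varepsilon^2$. Every approximate stationary point is correlated with all of them. Observations alone reveal nothing about them. A call gives one linear measurement of at most two vectors and tests a bounded number of guesses for each of the others. Finding any one vector takes order $k$ measurements.

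The accuracy $\rho^2$ is itself a limit. The following is an optimization version of the structure-agnostic bounds of Balakrishnan et al. (2023).

**Proposition 4.2 (Accuracy floor).** For every $n$ there is a one-dimensional model satisfying Assumption 1 such that every algorithm, with $n$ observations and any number of calls, has $\mathbb E|G(\hat\omega)|\ge\rho^2/32$ for some law and some learner satisfying (2).

Let $\mathsf N(\varepsilon,\rho)$ be the least number of calls that guarantees $\mathbb E\|G(\hat\omega)\|\le\varepsilon$ on all problems satisfying Assumptions 1 and 2. The number of observations may be any function of $(\varepsilon,\rho)$.

**Corollary 4.3 (Regression complexity).** For all sufficiently small $\rho$,
$$\mathsf N(\varepsilon,\rho)\asymp\rho^2\varepsilon^{-3}\qquad\text{if}\quad C\rho^2\sqrt{\log(1/\rho)}\le\varepsilon\le\rho^{4/3},$$
and $\mathsf N(\varepsilon,\rho)=\infty$ if $\varepsilon<\rho^2/32$.

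*Proof.* In the first range, $\varepsilon^{-3/2}\le\rho^2\varepsilon^{-3}$. Apply Theorem 3.1 at a power of two comparable to a small multiple of $\varepsilon$, and Theorem 4.1 at $3\varepsilon$. The second claim is Proposition 4.2. ∎

## 5 Conclusion

Second-order accuracy in conditional-moment bilevel optimization costs at most a constant number of scalar regressions per step, on average and in any dimension. For $\varepsilon\le\rho^{4/3}$, the total count of Lazy OBiGrad is optimal up to constants.

Two quantitative gaps remain. We do not know whether the term $\varepsilon^{-3/2}$, which dominates when the regressions are very accurate, is necessary. A factor $\sqrt{\log(1/\rho)}$ also separates Theorem 3.1 from the accuracy floor. Finally, the lower bounds concern black-box calls whose targets are formed at one parameter value. They do not cover methods that inspect or differentiate the learner, as one can with kernel ridge regression.

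## Appendix A: Upper Bounds

The norms $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm{op}}$ integrate over a new observation, with all fitted objects held fixed. For a random number $A$, write $\operatorname{rms}A=(\mathbb EA^2)^{1/2}$.

### A.1 One sketch

**Lemma A.1.** Let $1\le k\le d$.

(a) Let $\|U\|\le s$ almost surely. Let $\Pi$ project onto the top $k$ eigenvectors of the empirical second-moment matrix of $(k+1)^2$ independent copies of $U$. Then $\mathbb E\|(I-\Pi)U\|_{\mathrm{op}}^2\le2s^2/(k+1)$.

(b) Under Assumption 2, for any fixed $\omega$ and $\Pi$, we have $\mathrm{Sketch}(\omega,\Pi)=\Pi j_\omega+e$, where $e$ takes values in the range of $\Pi$ and $\mathbb E\|e\|_2^2\le\rho^2$.

*Proof.* (a) Let $\Sigma$ and $\widehat\Sigma$ be the population and empirical matrices. Since $\operatorname{tr}\widehat\Sigma\le s^2$,
$$\|(I-\Pi)U\|_{\mathrm{op}}^2=\lambda_{\max}\bigl((I-\Pi)\Sigma(I-\Pi)\bigr)\le\frac{s^2}{k+1}+\|\widehat\Sigma-\Sigma\|_F .$$
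Independence gives $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le s^4/(k+1)^2$.

(b) We have $k^{-1}\sum_iu_iu_i^\top=\Pi$. If $e_i$ is the error of the $i$th call, then $e=k^{-1}\sum_iu_ie_i$ and $\|e\|_2^2=k^{-1}\sum_i\|e_i\|_2^2$. Each $u_i$ is a probe, so Assumption 2 applies. ∎

*Proof of Proposition 2.2(i).* Take $\Pi$ from Lemma A.1(a) with $U=V_\omega$. Set $\hat j=[\mathrm{Sketch}(\omega,\Pi)]_1$ and $\hat r=[\mathrm{Reg}(R_\omega)]_1$. Clipping does not increase the distances to $\Pi j_\omega$ and $r_\omega$. By conditional Jensen, $\|(I-\Pi)j_\omega\|_{\mathrm{op}}\le\|(I-\Pi)V_\omega\|_{\mathrm{op}}$. Hence
$$\operatorname{rms}\|\hat j-j_\omega\|_{\mathrm{op}}\le\rho+\sqrt{2/(k+1)}.$$
Average the score, which is bounded by $3$, over $n$ new observations. The claim follows from (1) and Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 3.1

The hypothesis reads $\rho^2\sqrt{H+1}\le\varepsilon$. Together with $(H+1)\varepsilon\le1$, it gives
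$$\rho\le\sqrt\varepsilon\le\sigma,\qquad\rho\sqrt{H+1}\le\sigma.\tag{3}$$

Each new iterate lies between $\omega_t$ and a point of $\Omega$, so it is feasible. Each step has length at most $\varepsilon/2$, so $\|\omega_t-\omega_{t^-}\|\le s_t$ at non-roots. Thus $\|V_t-V_{t^-}\|\le s_t$ at every node.

On the path from a node to its root, the scale at least doubles at each step. Such a path has at most $H+1$ nodes, and $\sum s^a\le(1-2^{-a})^{-1}$ along it for every $a>0$.

**Step 1: Jacobian error.** Let $\tau_t=\|(I-\Pi_t)(V_t-V_{t^-})\|_{\mathrm{op}}$. We claim that
$$\operatorname{rms}\tau_t\le\sqrt2\,\sigma s_t^{1/4}.$$
If $k_t=d$, then $\tau_t=0$. Otherwise $k_t+1>s_t^{3/2}/\sigma^2$. The claim then follows from $\tau_t\le s_t$ when $k_t=0$, and from Lemma A.1(a), applied conditionally on the past, when $k_t\ge1$.

Let $e_t$ be the error from Lemma A.1(b), with $e_t=0$ if $k_t=0$. The update gives $J_t=j_t+D_t+E_t$, where
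$$D_t=(I-\Pi_t)\bigl(D_{t^-}-(j_t-j_{t^-})\bigr),\qquad E_t=(I-\Pi_t)E_{t^-}+e_t .$$

Conditional Jensen yields $\|D_t\|_{\mathrm{op}}\le\|D_{t^-}\|_{\mathrm{op}}+\tau_t$. Summing along the path gives $\operatorname{rms}\|D_t\|_{\mathrm{op}}\lesssim\sigma$. Similarly, $\|D_t(x)\|\le\sum s\le2$ pointwise.

The two terms of $E_t$ are orthogonal pointwise, so $\|E_t\|_2^2\le\|E_{t^-}\|_2^2+\|e_t\|_2^2$. By (3), $\mathbb E\|E_t\|_2^2\le(H+1)\rho^2\le\sigma^2$.

Since $\|j_t+D_t\|\le3$ pointwise, clipping gives $\|\hat j_t-j_t-D_t\|_2\le\|E_t\|_2$. Therefore
$$\operatorname{rms}\|\hat j_t-j_t\|_{\mathrm{op}}\lesssim\sigma.\tag{4}$$

**Step 2: residual error.** If $s_t\ge\sqrt\varepsilon$, then $\operatorname{rms}\|\hat r_t-r_t\|_2\le\rho$. Otherwise, Taylor's theorem and Assumption 1 give
$$\|\hat r_t-r_t\|_2\le\|\hat r_{t^-}-r_{t^-}\|_2+s_t\|\hat j_{t^-}-j_{t^-}\|_{\mathrm{op}}+s_t^2/2 .$$
Iterate up to the first ancestor of scale at least $\sqrt\varepsilon$. The scales before it sum to at most $2\sqrt\varepsilon$. By (4),
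$$\operatorname{rms}\|\hat r_t-r_t\|_2\lesssim\rho+\sigma\sqrt\varepsilon+\varepsilon .$$
Now (1), (4) and Cauchy–Schwarz imply
$$\mathbb E\|\mathbb E_P\varphi_t-\nabla\mathcal F(\omega_t)\|\lesssim\sigma\rho+\sigma^2\sqrt\varepsilon+\sigma\varepsilon\le3\varepsilon.\tag{5}$$

**Step 3: sampling error.** Let $t$ be a non-root. If $k_t=0$, then $\hat j_t=\hat j_{t^-}$. If $k_t\ge1$, then $\sigma\le\sqrt{k_t}\,\sigma\le s_t^{3/4}$, and
$$J_t-J_{t^-}=\Pi_t(j_t-j_{t^-})-\Pi_tD_{t^-}-\Pi_tE_{t^-}+e_t .$$
Using $\|\Pi_tD_{t^-}\|_2\le\sqrt{k_t}\|D_{t^-}\|_{\mathrm{op}}$ and Step 1, we obtain
$$\operatorname{rms}\|\hat j_t-\hat j_{t^-}\|_2\lesssim s_t+\sqrt{k_t}\,\sigma+\sigma\lesssim s_t^{3/4}.$$

Also $\operatorname{rms}\|\hat r_t-\hat r_{t^-}\|_2\le3s_t$. When $s_t<\sqrt\varepsilon$, this follows from $\|\hat j_{t^-}\|\le3$. Otherwise both residuals were refitted, and the bound is $s_t+2\rho\le3s_t$ by (3).

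The score is Lipschitz in the bounded quantities $(R,V,\hat r,\hat j)$. Hence $\operatorname{rms}\|\varphi_t-\varphi_{t^-}\|_2\lesssim s_t^{3/4}$. This also holds at roots, since $\|\varphi_t\|\le7$.

The sampling error of the average taken at time $t$ thus has root mean square $\lesssim s_t^{3/4}\cdot\varepsilon s_t^{-5/8}=\varepsilon s_t^{1/8}$. The difference $\widehat\nabla_t-\mathbb E_P\varphi_t$ is the sum of these errors along the path to the root. With (5), this gives
$$\mathbb E\Delta_t\lesssim\varepsilon,\qquad\text{where }\Delta_t=\|\widehat\nabla_t-\nabla\mathcal F(\omega_t)\|.$$

**Step 4: descent.** The variational inequality for the projection gives $\langle\widehat\nabla_t,\Gamma_t\rangle\ge\|\Gamma_t\|^2$. Nonexpansiveness gives $\|\Gamma_t-G(\omega_t)\|\le\Delta_t$. By $2$-smoothness,
$$\begin{aligned}\mathcal F(\omega_{t+1})-\mathcal F(\omega_t)&\le-\tfrac12\min\{\|\Gamma_t\|^2,\varepsilon\|\Gamma_t\|\}+\tfrac\varepsilon2\Delta_t+\tfrac{\varepsilon^2}4\\&\le-\tfrac\varepsilon2\bigl(\|G(\omega_t)\|-2\Delta_t-\tfrac32\varepsilon\bigr).\end{aligned}$$
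Sum over the $\varepsilon^{-2}$ steps and use $0\le\mathcal F\le1/2$. This gives $\mathbb E\|G(\hat\omega)\|\lesssim\varepsilon$.

**Step 5: counting.** Each of the $M$ trees has at most $1/s$ nodes of dyadic scale $s\in[\varepsilon,1]$. The number of calls per tree is at most
$$\sum_s\frac{s^{1/2}}{\sigma^2}+\sum_{s\ge\sqrt\varepsilon}\frac1s\lesssim\sigma^{-2}+\varepsilon^{-1/2}\lesssim\rho^2\varepsilon^{-2}+\varepsilon^{-1/2}.$$
Since $\sigma^4\ge\varepsilon^2$, the number of observations per tree is at most
$$\sum_s\frac1s\bigl(4s^3\sigma^{-4}+1+s^{5/4}\varepsilon^{-2}\bigr)\lesssim\varepsilon^{-2}.$$
Multiplying by $M=1/\varepsilon$ completes the proof. ∎

## Appendix B: Lower Bounds

### B.1 Hiding a vector in a conditional law

Fix $v\in\mathbb R^k$ with $\|v\|\le6/5$, and $0<\rho_0\le1/3$. For independent $\phi,\eta\sim\mathcal N(0,I_k)$ and $\eta_0\sim\mathcal N(0,1)$, define
$$W=\frac{\phi+\eta}{\sqrt2},\qquad S=\rho_0\Bigl\langle v,\frac{\phi-\eta}{\sqrt2}\Bigr\rangle+\sqrt{1-\rho_0^2\|v\|^2}\;\eta_0.\tag{6}$$
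Let $\bar W=W\mathbf 1\{\|W\|\le2\sqrt k\}$ and $\bar S=\operatorname{sign}S$. Write $m_W=\mathbb E[\bar W\mid\phi]$, $m_S=\mathbb E[\bar S\mid\phi]$, and $\delta_k=2e^{-k/8}$.

**Lemma B.1.**

(a) $W$ and $S$ are independent standard Gaussians. Given $(W,S)$, the vector $\phi$ is Gaussian with mean $(W+\rho_0Sv)/\sqrt2$ and covariance $(I-\rho_0^2vv^\top)/2$.

(b) $m_W$ and $m_S$ are centered, $\|m_W-\phi/\sqrt2\|_{\mathrm{op}}\le\|W-\bar W\|_{\mathrm{op}}\le\delta_k$, and $\|m_S\|_2\le\rho_0$.

(c) $\mathbb E[m_Wm_W^\top]=a_kI$, where $a_k\in[0,1]$ depends only on $k$. Moreover, $\mathbb E[m_Wm_S]=\rho_0\tilde v/\sqrt{2\pi}$ for a vector $\tilde v$ with $\|\tilde v-v\|\le3\delta_k$.

*Proof.* The vector $D=(\phi-\eta)/\sqrt2$ is standard Gaussian and independent of $W$. We have $\phi=(W+D)/\sqrt2$ and $\operatorname{Cov}(D,S)=\rho_0v$. Gaussian conditioning gives (a).

Centering follows from symmetry. The bound on $W-\bar W$ follows from Cauchy–Schwarz and $\mathbb P(\|W\|>2\sqrt k)\le e^{-k/2}$. Conditional Jensen transfers it to $m_W$. The variable $S$ depends on $\phi$ through one Gaussian coordinate, with correlation $\rho_0\|v\|/\sqrt2\le\rho_0$. Conditioning multiplies the $i$th Hermite coefficient of $\operatorname{sign}$ by the $i$th power of this correlation. Hence $\|m_S\|_2\le\rho_0$.

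Rotation invariance gives the first part of (c). For the second,
$$\mathbb E[\phi\,m_S]/\sqrt2=\operatorname{Cov}(\phi,S)\,\mathbb E|S|/\sqrt2=\rho_0v/\sqrt{2\pi}.$$
By (b), replacing $\phi/\sqrt2$ by $m_W$ changes this vector by at most $\delta_k\rho_0$. ∎

### B.2 An objective whose stationary points reveal every hidden vector

Fix a smooth nondecreasing $\kappa:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\lambda\le1/8$ be a constant chosen below, and put $\mu=\lambda/8$. Define
$$w(y)=\sqrt{y_+}\,\kappa\bigl(y/(2\mu)\bigr),\qquad\Phi=w^2 .$$
Both functions are smooth and vanish for $y\le\mu$, and $\Phi'=1$ for $y\ge2\mu$. Also $0\le\Phi'\le C_0:=1+2\|\kappa'\|_\infty$. Put $R_0=C_0+1$.

Write $\omega=(\xi_1,\dots,\xi_L)$ with $\xi_\ell\in\mathbb R^k$, and let $\Omega=\{\omega:\|\xi_\ell\|\le R_0\text{ for all }\ell\}$. Set
$$\zeta_\ell=1-\kappa\bigl(\tfrac32\|\xi_\ell\|\bigr),\qquad\chi_\ell(\omega)=\kappa(\zeta_\ell^2)\Bigl(1-\kappa\bigl(\textstyle\sum_{i<\ell}\zeta_i^2\bigr)\Bigr).$$

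Call $\ell$ *active* at $\omega$ if $\zeta_\ell^2>1/2$ and $\sum_{i<\ell}\zeta_i^2<1$. At most two blocks are active. For every other block, $\chi_\ell$ and all its derivatives vanish at $\omega$.

The gradient and Hessian of $\chi_\ell$ are bounded by a universal constant. Indeed, $\sum_{i<\ell}\zeta_i^2$ has a bounded block-diagonal Hessian. Its squared gradient norm is at most $C\sum_{i<\ell}\zeta_i^2$, which is at most $C$ when $\ell$ is active.

For unit vectors $c_\ell$, vectors $\tilde v_\ell$ with $\|\tilde v_\ell-c_\ell\|\le1/2$, and numbers $|\beta_\ell|\le1$, let
$$f(\omega)=\sum_\ell\Bigl(\tfrac12\|\xi_\ell\|^2-\Phi(\langle\xi_\ell,c_\ell\rangle)\Bigr)+\lambda\sum_\ell\chi_\ell(\omega)^2\bigl(\beta_\ell-\langle\xi_\ell,\tilde v_\ell\rangle\bigr).\tag{7}$$
On $\Omega$, the last term has gradient norm at most $C_1\lambda$, with $C_1$ independent of $\lambda$. Fix $\lambda\le1/8$ so that $C_1\lambda\le1/8$.

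**Lemma B.2.** On $\Omega$, we have $\|\xi_\ell-\nabla_{\xi_\ell}f\|\le R_0$. If $\|\nabla f(\omega)\|<\lambda/4$, then $\langle\xi_\ell,c_\ell\rangle\ge2\mu$ for every $\ell$.

*Proof.* The first claim follows from $C_0+1/8\le R_0$.

For the second, put $y_\ell=\langle\xi_\ell,c_\ell\rangle$. The hypothesis gives
$$\|\xi_\ell-\Phi'(y_\ell)c_\ell\|\le\tfrac18+\tfrac1{32}<\tfrac16 .$$
If $y_\ell\ge2\mu$, then $\|\xi_\ell-c_\ell\|<1/6$, so $\|\xi_\ell\|>2/3$. If $y_\ell<2\mu$, then $|y_\ell|<1/6$ because $\Phi'\ge0$. The component of $\xi_\ell$ orthogonal to $c_\ell$ also has norm below $1/6$, so $\|\xi_\ell\|<1/3$.

Thus every $\zeta_\ell$ is constant near $\omega$, equal to $0$ in the first case and $1$ in the second. Suppose the second case occurs, and let $\ell$ be its first index. Near $\omega$ we have $\chi_\ell=1$, and all other $\chi_i$ vanish. Consequently
$$\langle\nabla_{\xi_\ell}f,c_\ell\rangle=y_\ell-\Phi'(y_\ell)-\lambda\langle\tilde v_\ell,c_\ell\rangle\le2\mu-\lambda/2=-\lambda/4,$$
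a contradiction. ∎

### B.3 Proof of Theorem 4.1

**Step 1: hidden vectors.** For large $k$ there is a set $\mathcal C$ of at least $e^{c_1k}$ unit vectors in $\mathbb R^k$ whose pairwise inner products are at most $\mu^2/(2R_0^2)$ in absolute value, with $c_1>0$ universal. Independent uniform unit vectors have this property with positive probability, by concentration on the sphere and a union bound.

For $\|\xi\|\le R_0$, let $\mathcal A(\xi)=\{c\in\mathcal C:\langle\xi,c\rangle>\mu\}$. If this set has $h$ elements, summing them gives $h^2\mu^2\le R_0^2h+h^2\mu^2/2$. Hence
$$|\mathcal A(\xi)|\le K:=2R_0^2/\mu^2.\tag{8}$$

Independently for $\ell\le L$, draw $c_\ell$ uniformly from $\mathcal C$ and draw $v_\ell\sim\mathcal N(c_\ell,I_k/(100k))$. Call these pairs the *keys*. They are *good* if $\|v_\ell-c_\ell\|\le1/5$ for all $\ell$, which has probability at least $1-Le^{-k/2}$. We define the problem for good keys. Its definition otherwise is irrelevant.

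**Step 2: data and model.** Let $X$ be uniform on $[L]\times[N]$, with first coordinate $\Lambda$. For each $x$, draw independent standard Gaussian vectors $\phi_\ell(x)\in\mathbb R^k$ for $\ell\le L$, and independent signs $\psi_c(x)$ for $c\in\mathcal C$. These tables and the keys determine the law $P$, as follows.

Given $X=x$, generate each $(W_\ell,S_\ell)$ by (6) with $\phi=\phi_\ell(x)$, $v=v_\ell$, and fresh independent noise. Set $\Psi_c=\psi_c(x)$ for $c\ne c_\Lambda$, and let $\Psi_{c_\Lambda}$ be a fresh sign. Take $Y=0$ and $Z=(\Lambda,(W_\ell,S_\ell)_\ell,(\Psi_c)_c)$. The model is
$$g_\omega(Z)=\alpha\Bigl[g^0(\omega)+\sqrt2\sum_{c\in\mathcal C}w(\langle\xi_\Lambda,c\rangle)\Psi_c+\sum_\ell\chi_\ell(\omega)\Bigl(\frac{\langle\xi_\ell,\bar W_\ell\rangle}{\sqrt k}-\bar S_\ell\Bigr)\Bigr],$$
where
$$g^0(\omega)^2=C_2+\frac1L\sum_\ell\Bigl(\|\xi_\ell\|^2-2\sum_{c\in\mathcal C}\Phi(\langle\xi_\ell,c\rangle)\Bigr)-\frac{a_k}k\sum_\ell\chi_\ell^2\|\xi_\ell\|^2 .$$

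This model does not depend on the keys or tables. At any $\omega$, at most $K$ terms contribute to each sum over $c$, and at most two contribute to each sum involving $\chi_\ell$. So a universal $C_2$ makes $g^0\ge1$. The bracket, its gradient and its Hessian are then universally bounded, and a universal $\alpha\in(0,1]$ ensures Assumption 1.

Now set
$$L=\Bigl\lfloor\frac{\alpha^2\lambda}{8\varepsilon}\Bigr\rfloor,\qquad k=\lfloor\rho^2L^2\rfloor,\qquad\rho_0=\frac{\lambda\sqrt{2\pi k}}L .$$
For small $\varepsilon_0$, the hypotheses on $\rho$ imply
$$c\log^2(1/\varepsilon)\le k\le L,\qquad\rho_0\le\rho/3,\qquad\delta_k\le\min\{\rho/4,1/10\},\qquad Lk\asymp\rho^2\varepsilon^{-3}.$$

**Step 3: the objective.** Every target is a linear combination of the finitely many *features*
$$1,\qquad\mathbf 1\{\Lambda=\ell\}\Psi_c,\qquad\text{the coordinates of }\bar W_\ell,\qquad\bar S_\ell .$$
Let $N\to\infty$ with the other parameters fixed. By the law of large numbers, the second moments of the features, their conditional means and the table entries converge. The limits are the moments obtained when the table row at $X$ is drawn afresh. We mark them by $\infty$.

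In this limit, the conditional means of the terms of $g_\omega$ are orthogonal across different $c$ and $\ell$, and orthogonal to constants. By Lemma B.1(c) and the choice of $\rho_0$,
$$\frac{2\mathcal F^\infty(\omega)}{\alpha^2}=g^0(\omega)^2+\frac2L\sum_\ell\sum_{c\ne c_\ell}\Phi(\langle\xi_\ell,c\rangle)+\sum_\ell\chi_\ell^2\Bigl(\frac{a_k}k\|\xi_\ell\|^2-\frac{2\lambda}L\langle\xi_\ell,\tilde v_\ell\rangle+\|m_{S_\ell}\|_2^2\Bigr).$$
Substituting $g^0$ gives
$$\mathcal F^\infty=\frac{\alpha^2C_2}2+\frac{\alpha^2}Lf,$$
with $f$ as in (7) and $\beta_\ell=L\|m_{S_\ell}\|_2^2/(2\lambda)$. The conditions of (7) hold, since $0\le\beta_\ell\le\pi\lambda k/L\le1$ and $\|\tilde v_\ell-c_\ell\|\le1/5+3\delta_k\le1/2$.

By the first part of Lemma B.2, each block of $\omega-\frac12\nabla\mathcal F^\infty(\omega)$ is a convex combination of two points in the ball of radius $R_0$. So the gradient mapping of $\mathcal F^\infty$ equals its gradient. Moreover, $\nabla\mathcal F\to\nabla\mathcal F^\infty$ uniformly on $\Omega$, and $\varepsilon\le\alpha^2\lambda/(8L)$. The second part of Lemma B.2 therefore shows that, with probability tending to one as $N\to\infty$,
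$$\|G(\omega)\|<\varepsilon\ \Longrightarrow\ c_\ell\in\mathcal A(\xi_\ell)\text{ for all }\ell.\tag{9}$$

**Step 4: the learner.** Define $\mathrm{Reg}$ linearly on the features by
$$1\mapsto1,\qquad\mathbf 1\{\Lambda=\ell\}\Psi_c\mapsto\mathbf 1\{\Lambda=\ell,\ c\ne c_\ell\}\psi_c,\qquad\bar W_\ell\mapsto\phi_\ell/\sqrt2,\qquad\bar S_\ell\mapsto0 .$$
The first two rules are exact.

Suppose $T$ has coefficients $u_\ell$ on $\bar W_\ell$ and $b_\ell$ on $\bar S_\ell$. In the limit, the features are orthogonal with positive norms, and
$$\|T\|_2^2\ge\sum_\ell\bigl(\tfrac12\|u_\ell\|^2+b_\ell^2\bigr).$$
The errors from different blocks are also orthogonal. By Lemma B.1(b), the squared error is at most
$$\sum_\ell\bigl(2\delta_k^2\|u_\ell\|^2+2\rho_0^2b_\ell^2\bigr)\le\tfrac14\rho^2\|T\|_2^2 .$$

For finite $N$, the squared error and $\|T\|_2^2$ are quadratic forms in finitely many coefficients. Their matrices converge, and the second limit is positive definite. Hence (2) holds simultaneously for all targets, with probability tending to one.

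**Step 5: reduction to questions about the keys.** The sampled $X_1,\dots,X_n$ are distinct with probability at least $1-n^2/N$, independently of the keys and tables. Condition on this event.

We show that everything the algorithm sees can be simulated using two kinds of questions:

- a *test*, which asks whether $c_\ell=c$;
- a *measurement*, which asks for $\langle u,v_\ell\rangle$.

Given the keys, the table rows are independent. By Lemma B.1(a), the sampled $(W_\ell,S_\ell)$ are independent standard Gaussians. The sampled $\Psi_c$ are independent signs. So the sample can be drawn without the keys.

The simulator draws the whole sign table and sets $\Psi_c=\psi_c(X_i)$ for every $c$. This has the correct joint law with the answers, because the learner never uses an entry $\psi_{c_\Lambda}(x)$.

Consider a call at $\omega$. The coefficient of $\mathbf 1\{\Lambda=\ell\}\Psi_c$ vanishes unless $c\in\mathcal A(\xi_\ell)$. By (8), this part of the answer needs at most $K$ tests per block.

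The remaining nonconstant part is a sum of functions $x\mapsto\langle u,\phi_\ell(x)\rangle$, one for each active block. Let $u_1,\dots,u_i$ be the directions requested so far in block $\ell$, including the current one. By Lemma B.1(a), at a sampled $x$ the vector $(\langle u_h,\phi_\ell(x)\rangle)_{h\le i}$ is Gaussian given the keys and sample. Its parameters depend on the keys only through $(\langle u_h,v_\ell\rangle)_{h\le i}$. At an unsampled $x$, its law does not depend on the keys.

One new measurement therefore lets the simulator draw the last coordinate from its conditional law given the earlier ones, for all $x$. Adaptivity does not change these conditional laws, since each direction is determined by what has already been seen.

Thus $m$ calls require at most $2m$ measurements in total, and at most $Km$ tests per block. At the end, let the simulator also test every $c\in\mathcal A(\hat\xi_\ell)$ in each block. If the conclusion of (9) holds for $\hat\omega$, then every block has had a positive test.

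**Step 6: few measurements cannot produce a positive test.** Let $q=\lfloor c_2k\rfloor$, where $c_2\in(0,1)$ is universal and small enough that $(400ek/q)^{q/2}\le e^{c_1k/2}$. Let $\mathcal E_\ell$ be the event that $\|v_\ell\|\le2$ and that block $\ell$ has a positive test after at most $q$ measurements of that block.

Fix the other keys and all randomness of the algorithm and simulator. Consider the modified run that answers "no" to every test in block $\ell$, and stops before a $(q+1)$st measurement of that block. It agrees with the actual run until the first positive test or until it stops. So on $\mathcal E_\ell$, the key $c_\ell$ is in the list of at most $K(m+1)$ vectors that the modified run tests in block $\ell$.

By Gram–Schmidt and padding, this list is a function of a vector $y\in\mathbb R^q$ of measurements in adaptively chosen orthonormal directions. We have $\|y\|\le\|v_\ell\|$. Given $c_\ell$ and the earlier coordinates, each coordinate of $y$ is Gaussian with variance $1/(100k)$. So the density of $y$ given $c_\ell$ is at most $(100k/2\pi)^{q/2}$.

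The ball of radius $2$ in $\mathbb R^q$ has volume at most $(8\pi e/q)^{q/2}$. Averaging over $c_\ell$ and integrating over this ball gives
$$\mathbb P(\mathcal E_\ell)\le\frac{K(m+1)}{|\mathcal C|}\Bigl(\frac{400ek}q\Bigr)^{q/2}\le K(m+1)e^{-c_1k/2}.$$

**Step 7: conclusion.** Suppose $m\le qL/2$, a quantity of order $\rho^2\varepsilon^{-3}$. Some block is then measured at most $q$ times. The probability that the keys are good and every block has a positive test is at most
$$LK(m+1)e^{-c_1k/2}.$$
Both this bound and $Le^{-k/2}$ tend to zero with $\varepsilon$, because $L,m\le\varepsilon^{-2}$ and $k\ge c\log^2(1/\varepsilon)$.

Choose $\varepsilon_0$ small and then $N$ large. With probability at least $1/2$, the keys are good, (2) and (9) hold, and $\|G(\hat\omega)\|\ge\varepsilon$. Averaging gives fixed keys and tables for which (2) holds and the algorithm fails with probability at least $1/2$. ∎

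### B.4 One hypergradient and the accuracy floor

*Proof of Proposition 2.2(ii).* Use one Gaussian block of dimension $k=2m+\lceil C\log(2/\rho)\rceil$, with $X$ uniform on $[N]$, $\rho_0=\rho/3$, and $v\sim\mathcal N(0,I_k/(4k))$. Let $\Omega$ be the unit ball, $Y=0$, and
$$g_\omega=\tfrac13\bigl(\langle\omega,\bar W\rangle/\sqrt k-\bar S\bigr).$$
Assumption 1 holds. For large $C$, we have $\delta_k\le\min\{\rho/4,1/24\}$, and $\|v\|\le1$ with probability at least $0.9$.

Steps 4 and 5 above give a learner satisfying (2), with probability tending to one, whose calls can each be simulated by one measurement. Also, as $N\to\infty$,
$$\nabla\mathcal F(0)\to-\frac{\rho_0\tilde v}{9\sqrt{2\pi k}},\qquad\|\tilde v-v\|\le\tfrac18 .$$

After $m$ measurements, the unmeasured component of $v$ is still Gaussian, with variance $1/(4k)$ in each of at least $k/2$ directions. A Gaussian gives a ball its largest mass when the ball is centered at the mean. So any estimate lies within $1/4$ of $v$ with probability at most $\mathbb P(\chi^2_{\lceil k/2\rceil}\le k/4)$, which is at most $0.1$ for large $C$. Rescale the gradient estimate to an estimate of $\tilde v$, take $N$ large, and average as in Step 7. ∎

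*Proof of Proposition 4.2.* Let $X$ be uniform on $[N]$, with $N\ge2n^2$. Draw independent signs $\psi(x)$ and a further sign $\vartheta$. Given $X=x$, let $Z=(W,S)\in\{\pm1\}^2$ have probabilities
$$\tfrac14\bigl(1+\tfrac\rho2\psi(x)(w+\vartheta s)\bigr).$$
Take $Y=0$, $\Omega=[-1,1]$, and $g_\omega=(\omega W-S)/2$. Then $\mathcal F(\omega)=\rho^2(\omega-\vartheta)^2/32$ and $G(\omega)=\rho^2(\omega-\vartheta)/16$.

A target $T=aW+bS$ has $\|T\|_2^2=a^2+b^2$ and $\|\mathbb E[T\mid X]\|_2=\rho|a+\vartheta b|/2$. So the learner that always returns zero satisfies (2).

With probability at least $1/2$ the sampled $X_i$ are distinct, and the sample is then independent of $\vartheta$. On this event, the conditional expectation of $|\hat\omega-\vartheta|$ is $1$. Averaging over $\psi$ and $\vartheta$ gives the claim. ∎

## Appendix C: Nuisance Learning

*Proof of Proposition 2.1.* (i) By linearity, the error on a probe is $\langle u,\hat j_\omega-j_\omega\rangle$. Since $\mathbb E[uu^\top]\preceq I$, its mean squared norm is at most $\|\hat j_\omega-j_\omega\|_2^2$.

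(ii) We use the standard least-squares inequality for a finite class $\mathcal G$, which follows from Bernstein's inequality and a union bound. If the target and all candidates are bounded by $B$, then for $z\ge1$, with probability at least $1-e^{-z}$,
$$\|\hat f-\mathbb E[T\mid X]\|_2^2\le3\min_{f\in\mathcal G}\|f-\mathbb E[T\mid X]\|_2^2+\frac{CB^2(\log|\mathcal G|+z)}{n_0}.\tag{10}$$

For $R_\omega$, apply (10) directly. For a probe $u$, regress $[\langle u,V_\omega\rangle]_B$ on the candidates $[\langle u,f\rangle]_B$, where $f$ ranges over the Jacobian class and $B=C_K\sqrt{\log n_0}$.

For a fixed vector $y$, the variable $\langle u,y\rangle$ is sub-Gaussian with variance proxy $\|y\|^2$. Clipping therefore changes the target and any fixed candidate by at most $1/n_0$ in mean square. If $f$ approximates $j_\omega$, then
$$\mathbb E_u\|\langle u,f-j_\omega\rangle\|_2^2\le K^2\delta^2 .$$
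Integrating (10) over $z$ and averaging over $u$ gives the first bound.

For a reused sample, round $(\omega,u)$ before fitting to a fixed net of $\Omega\times\{\|u\|\le\sqrt d\}$ with mesh $1/(n_0\sqrt d)$. This changes targets and candidates by at most $C_K/n_0$. The net has log-cardinality $O(d\log(n_0d(2+\operatorname{diam}\Omega)))$. A union bound makes (10) hold at all its points with probability at least $1-1/n_0$. Averaging over $u$ as before gives the second bound. ∎
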